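# A Short Proof of the Convergence Rate of Monotone FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract**

MFISTA is the monotone accelerated proximal gradient method of Beck and Teboulle for minimizing $F=f+g$, where $f$ is convex with a Lipschitz gradient and $g$ is closed, proper and convex. We give a short, self-contained proof of its rate $F(\mathbf{x}_k)-F(\mathbf{x}^*)\le 2L\|\mathbf{x}_0-\mathbf{x}^*\|^2/(k+1)^2$. Here $\mathbf{x}^*$ is a minimizer, the step size is $1/L$, and $L$ is at least the Lipschitz constant of $\nabla f$. We evaluate the objective of each subproblem at one test point and show, in a three-line chain, that its excess over $F(\mathbf{x}^*)$ contracts. The elementary inequalities are those of earlier proofs, but no energy function or auxiliary momentum sequence has to be constructed. The chain also gives a bound when the subproblems are solved approximately in objective value.

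## 1 Introduction

This paper concerns the rate of convergence of an accelerated method for the problem

$$\min_{\mathbf{x}}\{F(\mathbf{x})\equiv f(\mathbf{x})+g(\mathbf{x})\},\tag{1.1}$$

in which both terms are convex and only $f$ is smooth. Beck and Teboulle [4] extended Nesterov's method [11] to (1.1) under the name FISTA. In their work on total variation deblurring [5] they observed that FISTA can diverge when its subproblems are solved inexactly, and they proposed a variant, MFISTA, whose function values never increase. Their main theorem [5, Theorem 5.1] says that MFISTA keeps the $O(1/k^2)$ rate.

The proof in [5] applies a one-step estimate at two points, combines the results with weights, and completes a square. This gives a recursion for an *energy*, the sum of a weighted function gap and the squared norm of an auxiliary vector. Other energies for MFISTA are studied in [7, 15]. Accelerated rates have also been derived from estimate sequences [12], from conjugate duality [9], and from the proximal point method [1]. A recent explanation for smooth problems, reported in [8, Section 4.5], views acceleration as gradient descent on a sequence of contracted copies of the objective, and again ends with a telescoping sum of function values and squared distances.

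The work closest to ours is the argument of Tseng [14], which is the shortest earlier one we know. Versions of it appear in [3, Section 10.7], [6] and [2, Appendix A]. It applies the one-step estimate only once, at a convex combination of the last iterate and a minimizer, and then telescopes the energy of [4, 5]. We borrow that test point. The change we make is in the quantity that is followed from one iteration to the next.

### Contributions

Each iteration of MFISTA minimizes a model $Q_k$ that lies above $F$. Thus *any* value of $Q_k$ is an upper bound on $F(\mathbf{x}_k)$. We show that, after subtracting $F(\mathbf{x}^*)$, the values at the test points $\mathbf{w}_k$ satisfy

$$Q_{k+1}(\mathbf{w}_{k+1})\le (t_k/t_{k+1})^2\,Q_k(\mathbf{w}_k),$$

where $t_k$ is the parameter sequence of the method. Multiplying these inequalities proves the theorem. The proof covers every $L\ge L(f)$ and every starting point, feasible or not, and it uses no result of [4] or [5]. The simplification lies in the choice of this quantity and not in a new inequality; Section 3.3 gives the exact relation to the energy argument. As a by-product we bound the effect of errors in the subproblems, measured in objective value.

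### Outline of the paper

Section 2 fixes the assumptions and proves two elementary properties of the model. Section 3 states and proves the theorem and compares the proof with earlier ones. Section 4 treats inexact steps, with the proof deferred to the appendix.

**Notations** Throughout, $\mathbb{E}$ is a finite dimensional real inner product space with induced norm $\|\cdot\|$, and $\operatorname{dom} g$ is the set on which $g$ is finite. Results of [5] are numbered as in the version dated June 11, 2009.

## 2 The Problem and Its Quadratic Model

### 2.1 The Assumptions

We study (1.1) under the following conditions:

- $g:\mathbb{E}\to(-\infty,+\infty]$ is closed, proper and convex.
- $f:\mathbb{E}\to\mathbb{R}$ is convex and differentiable, and $\nabla f$ is Lipschitz continuous with constant $L(f)>0$.

The set $X_*$ of minimizers of $F$ is assumed nonempty only where it is mentioned.

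### 2.2 Preliminaries: The Quadratic Model

For $L\ge L(f)$ and $\mathbf{y}\in\mathbb{E}$, put

$$Q_L(\mathbf{w},\mathbf{y}):=f(\mathbf{y})+\langle \mathbf{w}-\mathbf{y},\nabla f(\mathbf{y})\rangle+\frac L2\|\mathbf{w}-\mathbf{y}\|^2+g(\mathbf{w}).$$

As a function of $\mathbf{w}$ this is closed, proper and strongly convex, so it has a unique minimizer $p_L(\mathbf{y})$. This point is Moreau's proximal map [10] of $g/L$, evaluated at $\mathbf{y}-\nabla f(\mathbf{y})/L$. The next two facts are standard, and we prove them to keep the argument self-contained.

**Lemma 2.1.** *Let $L\ge L(f)$, $\mathbf{y}\in\mathbb{E}$ and $\mathbf{z}=p_L(\mathbf{y})$. Then for all $\mathbf{w}\in\mathbb{E}$:*

*(a)* $F(\mathbf{w})\le Q_L(\mathbf{w},\mathbf{y})\le F(\mathbf{w})+\frac L2\|\mathbf{w}-\mathbf{y}\|^2$;

*(b)* $Q_L(\mathbf{z},\mathbf{y})+\frac L2\|\mathbf{w}-\mathbf{z}\|^2\le Q_L(\mathbf{w},\mathbf{y})$.

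**Proof:** (a) With $\mathbf{d}=\mathbf{w}-\mathbf{y}$,

$$f(\mathbf{w})-f(\mathbf{y})-\langle \mathbf{d},\nabla f(\mathbf{y})\rangle=\int_0^1\langle \mathbf{d},\nabla f(\mathbf{y}+s\mathbf{d})-\nabla f(\mathbf{y})\rangle\,ds.$$

The integrand is nonnegative by convexity and is at most $sL\|\mathbf{d}\|^2$ by the Lipschitz condition. So the left side lies in $[0,\frac L2\|\mathbf{d}\|^2]$, which is (a).

(b) The function $h=Q_L(\cdot,\mathbf{y})-\frac L2\|\cdot-\mathbf{z}\|^2$ is $g$ plus an affine function, hence convex. For $0<s<1$, minimality of $\mathbf{z}$ gives

$$h(\mathbf{z})\le Q_L(\mathbf{z}+s(\mathbf{w}-\mathbf{z}),\mathbf{y})\le(1-s)h(\mathbf{z})+s\,h(\mathbf{w})+\frac{Ls^2}{2}\|\mathbf{w}-\mathbf{z}\|^2.$$

Subtract the finite number $(1-s)h(\mathbf{z})$, divide by $s$, and let $s\downarrow0$. This yields $h(\mathbf{z})\le h(\mathbf{w})$, which is (b). □

## 3 Rate of Convergence of MFISTA

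### 3.1 The Method and the Theorem

The method of [5] is the following.

> **MFISTA**
>
> **Input:** $L\ge L(f)$ and $\mathbf{x}_0\in\mathbb{E}$.
>
> **Step 0.** Set $\mathbf{y}_1=\mathbf{x}_0$ and $t_1=1$.
>
> **Step k.** ($k\ge1$) Set
>
> $$\mathbf{z}_k=p_L(\mathbf{y}_k),\tag{3.1}$$
>
> $$t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\tag{3.2}$$
>
> $$\mathbf{x}_k\in\operatorname{argmin}\{F(\mathbf{x}):\mathbf{x}\in\{\mathbf{z}_k,\mathbf{x}_{k-1}\}\},\tag{3.3}$$
>
> $$\mathbf{y}_{k+1}=\mathbf{x}_k+\frac{t_k}{t_{k+1}}(\mathbf{z}_k-\mathbf{x}_k)+\frac{t_k-1}{t_{k+1}}(\mathbf{x}_k-\mathbf{x}_{k-1}).\tag{3.4}$$

**Theorem 3.1.** *Under the assumptions of Section 2.1, the iterates of MFISTA satisfy, for all $k\ge1$ and all $\mathbf{x}\in\operatorname{dom} g$,*

$$F(\mathbf{x}_k)-F(\mathbf{x})\le\frac{L\|\mathbf{x}_0-\mathbf{x}\|^2}{2t_k^2}\le\frac{2L\|\mathbf{x}_0-\mathbf{x}\|^2}{(k+1)^2}.$$

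Taking $\mathbf{x}\in X_*$ gives [5, Theorem 5.1]. That statement is printed with $L(f)$ in the numerator, although the analysis in [5] is carried out with $L$. The two versions agree when $L=L(f)$. For larger $L$ the printed version needs this correction, as the next example shows.

**Example 3.1.** On $\mathbb{R}$, take $f(x)=x^2/2$, $g=0$, $x_0=1$ and $L=10$, so that $L(f)=1$ and $x^*=0$. Then $x_1=y_2=0.9$ and $x_2=0.81$. Thus $F(x_2)=0.32805$, whereas the bound with $L(f)$ would be $2/9$.

### 3.2 Proof of the Theorem

Adding a constant to $f$ does not change the iterates, so assume $F(\mathbf{x})=0$. Write $Q_k=Q_L(\cdot,\mathbf{y}_k)$ and $\rho_k=t_k/t_{k+1}$. By (3.2), $1-1/t_{k+1}=\rho_k^2$ and $t_{k+1}\ge t_k+\frac12$, so $t_k\ge(k+1)/2$. Define the test points

$$\mathbf{w}_k:=\Big(1-\frac1{t_k}\Big)\mathbf{x}_{k-1}+\frac1{t_k}\mathbf{x},\qquad\text{so that}\quad \mathbf{w}_1=\mathbf{x},\quad \mathbf{w}_{k+1}=\rho_k^2\mathbf{x}_k+(1-\rho_k^2)\mathbf{x}.$$

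Rule (3.4) reads $t_{k+1}\mathbf{y}_{k+1}-(t_{k+1}-1)\mathbf{x}_k=t_k\mathbf{z}_k-(t_k-1)\mathbf{x}_{k-1}$. Subtracting $\mathbf{x}$ from both sides and dividing by $t_{k+1}$ gives

$$\mathbf{y}_{k+1}-\mathbf{w}_{k+1}=\rho_k(\mathbf{z}_k-\mathbf{w}_k).\tag{3.5}$$

Also $F(\mathbf{x}_k)\le F(\mathbf{z}_k)\le Q_k(\mathbf{z}_k)$, by (3.3) and Lemma 2.1(a). Therefore

$$\begin{aligned}
Q_{k+1}(\mathbf{w}_{k+1})&\le F(\mathbf{w}_{k+1})+\tfrac L2\|\mathbf{w}_{k+1}-\mathbf{y}_{k+1}\|^2&&\text{by Lemma 2.1(a)}\\
&\le\rho_k^2\Big(F(\mathbf{x}_k)+\tfrac L2\|\mathbf{w}_k-\mathbf{z}_k\|^2\Big)&&\text{by convexity of $F$ and (3.5)}\\
&\le\rho_k^2\,Q_k(\mathbf{w}_k)&&\text{by $F(\mathbf{x}_k)\le Q_k(\mathbf{z}_k)$ and Lemma 2.1(b).}
\end{aligned}\tag{3.6}$$

Since $\rho_1\cdots\rho_{k-1}=1/t_k$ and $\mathbf{z}_k$ minimizes $Q_k$,

$$F(\mathbf{x}_k)\le Q_k(\mathbf{z}_k)\le Q_k(\mathbf{w}_k)\le\frac{Q_1(\mathbf{x})}{t_k^2}\le\frac{L\|\mathbf{x}-\mathbf{x}_0\|^2}{2t_k^2}\le\frac{2L\|\mathbf{x}-\mathbf{x}_0\|^2}{(k+1)^2},$$

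where $Q_1(\mathbf{x})$ is bounded by Lemma 2.1(a) with $\mathbf{y}_1=\mathbf{x}_0$. □

**Remark 3.1.** Rule (3.3) entered only through $F(\mathbf{x}_k)\le F(\mathbf{z}_k)$. The proof therefore covers every choice of $\mathbf{x}_k$ with this property. In particular it covers FISTA, which is the choice $\mathbf{x}_k=\mathbf{z}_k$.

### 3.3 Comparison with Earlier Proofs

The proofs in the line of [14] first eliminate the model from Lemma 2.1 to obtain the three-point inequality

$$F(\mathbf{z})+\tfrac L2\|\mathbf{w}-\mathbf{z}\|^2\le F(\mathbf{w})+\tfrac L2\|\mathbf{w}-\mathbf{y}\|^2.$$

They apply it at the test point, rewrite both distances through the auxiliary vectors $\mathbf{u}_k=t_k\mathbf{z}_k-(t_k-1)\mathbf{x}_{k-1}-\mathbf{x}$, and telescope the energy

$$\mathcal{E}_k=t_k^2\big(F(\mathbf{x}_k)-F(\mathbf{x})\big)+\tfrac L2\|\mathbf{u}_k\|^2.$$

The initial energy requires either a separate first step or the convention $t_0=0$. Keeping the model removes these constructions, as the table shows.

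| | Beck and Teboulle [5] | Tseng's argument | Section 3.2 |
|---|---|---|---|
| Estimate derived from the model properties | used twice per step | used once per step | none |
| Auxiliary vectors | $\mathbf{u}_k$ | $\mathbf{u}_k$ and $\mathbf{w}_k$ | $\mathbf{w}_k$ |
| Quantity followed | $\mathcal{E}_k$ | $\mathcal{E}_k$ | one value of the subproblem objective |

The underlying inequalities are the same. With $F(\mathbf{x})=0$, the middle line of (3.6) equals $\mathcal{E}_k/t_{k+1}^2$, so

$$t_{k+1}^2Q_{k+1}(\mathbf{w}_{k+1})\le\mathcal{E}_k\le t_k^2Q_k(\mathbf{w}_k).$$

The two sequences interlace, and the energy recursion [5, Lemma A.2] is a consequence of (3.6).

**Remark 3.2.** The proof can be read in the language of Nesterov's estimate sequences [12]. Regard $\mathbf{w}_k$ as a function of $\mathbf{x}$ and put $\phi_k(\mathbf{x})=Q_k(\mathbf{w}_k(\mathbf{x}))$. Without the normalization of $F$, (3.6) becomes

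$$\phi_{k+1}\le(1-1/t_{k+1})\,\phi_k+F/t_{k+1}.$$

So the models that the method minimizes already form an estimate sequence after an affine change of variable. In the classical construction, the invariant $F(\mathbf{x}_k)\le\min\phi_k$ is proved by induction from a formula for the minimum. Here it is immediate, because $Q_k\ge F$.

## 4 Inexact Subproblems

In total variation deblurring, $p_L$ is computed by an inner iteration [5, Section 5]. Its error is naturally measured by $Q_k$, the function that our proof follows. Suppose that (3.1) is replaced by

$$Q_L(\mathbf{z}_k,\mathbf{y}_k)\le\min_{\mathbf{w}}Q_L(\mathbf{w},\mathbf{y}_k)+\varepsilon_k,\qquad \varepsilon_k\ge0.\tag{4.1}$$

**Proposition 4.1.** *Under the assumptions of Section 2.1, let $\mathbf{x}^*\in X_*$, and run MFISTA with (4.1) in place of (3.1). Then for all $k\ge1$,*

$$F(\mathbf{x}_k)-F(\mathbf{x}^*)\le\frac{2L}{(k+1)^2}\Big(\|\mathbf{x}_0-\mathbf{x}^*\|+2\sum_{j=1}^k j\sqrt{\varepsilon_j/L}\Big)^2.$$

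The $O(1/k^2)$ rate thus persists when $\sum_j j\sqrt{\varepsilon_j}<\infty$. This condition and the form of the bound are due to Schmidt, Le Roux and Bach [13, Proposition 2], who treat a nonmonotone method with momentum $(k-1)/(k+2)$ and also allow gradient errors. Their analysis uses $\varepsilon$-subdifferentials and a nonlinear discrete Gronwall lemma. The proof in the appendix needs neither, since only the last line of (3.6) changes.

## 5 Summary

For convex $f$ with a Lipschitz gradient, closed proper convex $g$, and $L\ge L(f)$, the rate of MFISTA follows from a single contraction between consecutive subproblems. The proof uses two standard properties of the quadratic model, the convexity of $F$, and the momentum rule in the form (3.5). It applies unchanged to FISTA, and with one further estimate to subproblems solved approximately in objective value.

## A Appendix – Proof of Proposition 4.1

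Use the notation of Section 3.2 with $\mathbf{x}=\mathbf{x}^*$ and $F(\mathbf{x}^*)=0$, so that $Q_k\ge F\ge0$. Put

$$a_k=Q_k(\mathbf{w}_k),\qquad b_k=F(\mathbf{x}_k)+\tfrac L2\|\mathbf{w}_k-\mathbf{z}_k\|^2.$$

The first two lines of (3.6) do not use (3.1), so $a_{k+1}\le\rho_k^2b_k$.

Fix $k$, and let $\mathbf{p}=p_L(\mathbf{y}_k)$, $m=Q_k(\mathbf{p})\ge0$ and $r=\sqrt{L/2}\,\|\mathbf{w}_k-\mathbf{p}\|$. Lemma 2.1(b) at $\mathbf{w}_k$ gives $m+r^2\le a_k$. At $\mathbf{z}_k$, together with (4.1), it gives $\frac L2\|\mathbf{z}_k-\mathbf{p}\|^2\le\varepsilon_k$. Since $F(\mathbf{x}_k)\le Q_k(\mathbf{z}_k)\le m+\varepsilon_k$, the triangle inequality yields

$$b_k\le m+\varepsilon_k+(r+\sqrt{\varepsilon_k})^2\le a_k+2\sqrt{a_k\varepsilon_k}+2\varepsilon_k\le\big(\sqrt{a_k}+\sqrt{2\varepsilon_k}\big)^2.$$

Hence

$$t_{k+1}\sqrt{a_{k+1}}\le t_k\sqrt{b_k}\le t_k\sqrt{a_k}+t_k\sqrt{2\varepsilon_k}.$$

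Starting from $a_1\le\frac L2\|\mathbf{x}_0-\mathbf{x}^*\|^2$ and using $F(\mathbf{x}_k)\le b_k$, we obtain

$$t_k\sqrt{F(\mathbf{x}_k)}\le\sqrt{L/2}\,\|\mathbf{x}_0-\mathbf{x}^*\|+\sum_{j=1}^kt_j\sqrt{2\varepsilon_j}.$$

Finally, (3.2) gives $t_j+\frac12\le t_{j+1}\le t_j+1$, so $(j+1)/2\le t_j\le j$. Inserting these bounds and squaring proves the proposition. □

## References

[1] K. Ahn and S. Sra. Understanding Nesterov's acceleration via proximal point method. arXiv:2005.08304.

[2] H. H. Bauschke and W. M. Moursi. Understanding FISTA's weak convergence: A step-by-step introduction to the 2025 milestone. arXiv:2601.15398, 2026.

[3] A. Beck. *First-Order Methods in Optimization*. SIAM, Philadelphia, 2017.

[4] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

[5] A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.*, 18(11):2419–2434, 2009.

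[6] A. Chambolle and T. Pock. An introduction to continuous optimization for imaging. *Acta Numerica*, 25:161–319, 2016.

[7] M. Fu and B. Shi. Lyapunov analysis for monotonically forward-backward accelerated algorithms. arXiv:2412.13527, 2024.

[8] A. V. Gasnikov, A. Yu. Gornov, D. M. Dvinskikh, Yu. V. Dorn, D. I. Kamzolov, Yu. V. Maximov, V. V. Matyukhin, and R. F. Hildebrand. How to look inside the black box: A survey of Yu. E. Nesterov's contributions. arXiv:2611.07114, 2026.

[9] D. H. Gutman and J. F. Peña. Convergence rates of proximal gradient methods via the convex conjugate. arXiv:1801.02509, 2018.

[10] J. J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

[11] Y. E. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR*, 269(3):543–547, 1983.

[12] Y. E. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, Boston, 2004.

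[13] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. arXiv:1109.2415, 2011.

[14] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington, 2008.

[15] Z. Wang and J. Peypouquet. Convergence rate analysis for monotone accelerated proximal gradient method. arXiv:2507.00939, 2025.
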